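# Unique Representation of Spectral Lines With Unrestricted Frequencies From Generic Irregular Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the noise-free identification of spectral lines from $N$ irregularly spaced samples, when the frequencies are arbitrary real numbers. On a fixed frequency grid, any $N$ cisoids are generically independent. We determine what remains of this property without a grid or a band limit. For almost every choice of sampling instants, the smallest number of linearly dependent cisoids is exactly $\lceil (2N+2)/3\rceil$.

Consequently, $3K$ generic samples are necessary and sufficient to identify every signal with at most $K$ lines. General identifiability theorems give $6K+1$. For $K\ge2$, we also show that $\lfloor 3K/2\rfloor+1$ generic samples are necessary and sufficient to identify almost every signal with $K$ lines. The sufficient conditions hold in any band, whereas the ambiguities that prove necessity may involve very high frequencies. The proofs combine Ax's transcendence theorem, Newton polytopes and Kronecker's approximation theorem.

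**Index Terms**—Aliasing, identifiability, irregular sampling, spark, sparse representations, spectral analysis.

## I. INTRODUCTION

Irregular sampling is valued in spectral analysis because it removes the Nyquist limit. If the spacings between the sampling instants are incommensurable, no two cisoids are aliases of each other [2]. A signal generally contains several lines, however, and a group of cisoids can imitate another group even when no single cisoid has an alias.

Bourguignon, Carfantan and Idier [1] control such ambiguities through the *Unique Representation Property* (URP), which requires any $N$ columns of the dictionary to be independent. Their dictionary $\mathbf W$ consists of the cisoids with frequencies $kf_{\max}/P$, $|k|\le P$. They prove that, for given instants and given $P$, the URP fails only at isolated values of $f_{\max}$. They deduce that at most one minimizer of their $\ell^1$-penalized criterion has at most $N/2$ nonzero components.

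The grid is a numerical device, and the lines simulated in [1] do not belong to it. This raises the following question: *how much of the generic URP survives when the grid is removed?* We show that, in an unrestricted band, two thirds of it survive.

Earlier results do not determine this proportion.

- For regular sampling within the Nyquist band, Vandermonde determinants give the full URP. Yang and Xie [3] define the *spark* of the continuous dictionary for subsets of a regular time grid, and bound it between $2$ and $N+1$.
- In array processing, Wax and Ziskind [4] show that $N\ge2K$ suffices for all configurations of $K$ sources, and $N>3K/2$ for almost all of them. They *assume* the URP for the continuous dictionary. Our first result shows that this assumption is generically false in a wide band. Ambiguities of particular linear arrays are studied in [5].
- Sontag [6] proves that $2d+1$ generic experiments identify an analytic model with $d$ real parameters; see also [7]. For $K$ lines, $d=3K$, which gives $6K+1$ samples. To our knowledge, such dimension counts are the best available guarantees for generic instants and unrestricted frequencies.

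These counts credit each sample with one real equation, although a complex sample provides two. The two equations can be redundant, as they are for real signals. The main task is to show that no redundancy does more harm than the real signals do. We use Ax's theorem [8] for this purpose. The idea of comparing an exponential sum with its conjugate, and of treating their common factors separately, appears in [9], [10], where the zeros of a fixed sum are studied under Schanuel's conjecture. Here the sums vary with the instants, and no conjecture is needed.

Section II states the results. Section III establishes the uniqueness conditions, and Section IV constructs ambiguous spectra showing that they are optimal. The longer proofs are given in the Appendices.

## II. STATEMENT AND MAIN PROPERTIES

### A. Spark of the Continuous Dictionary

Let $\boldsymbol t=(t_1,\dots,t_N)\in\mathbb R^N$ be the sampling instants, and let $j^2=-1$. A *signal with $K$ lines* is a function

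$$g(\tau)=\sum_{k=1}^K c_k e^{j\omega_k\tau}$$

with distinct real angular frequencies $\omega_k$ and nonzero complex amplitudes $c_k$. It is a *null signal* if $K\ge1$ and $g(t_n)=0$ for all $n$. The smallest number of lines of a null signal is denoted by $\operatorname{spark}(\boldsymbol t)$. The URP corresponds to the value $N+1$. "Almost every" always refers to Lebesgue measure.

**Property 1:** Let $\kappa_N=\lceil(2N+2)/3\rceil$.

(i) For almost every $\boldsymbol t$, every null signal has at least $\kappa_N$ lines.

(ii) If $t_1,\dots,t_N$ are linearly independent over $\mathbb Q$, there is a real-valued null signal with at most $\kappa_N$ lines.

In particular, $\operatorname{spark}(\boldsymbol t)=\kappa_N$ for almost every $\boldsymbol t$.

*Proof:* See Sections III-B and IV-B. ∎

### B. Number of Samples Required for Identification

Two distinct signals with at most $K$ lines have the same samples if and only if their difference is a null signal. Moreover, any null signal with at most $2K$ lines is such a difference. Since $\kappa_N>2K$ is equivalent to $N\ge 3K$, we obtain the following result.

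**Corollary 1:** For almost every $\boldsymbol t$, the samples distinguish all signals with at most $K$ lines if and only if $N\ge3K$.

Regular sampling needs $2K$ samples, but works only within the Nyquist band. Generic instants thus remove all aliasing at the price of one more sample per line. For a typical signal, about half as many samples are enough.

**Property 2:** Let $K\ge2$. For almost every $\boldsymbol t$, and then for almost every $(\omega_k,c_k)_{k\le K}\in(\mathbb R\times\mathbb C)^K$, the following hold.

(i) If $N>3K/2$, no other signal with at most $K$ lines has the same samples.

(ii) If $N\le3K/2$, infinitely many signals with $K$ lines have the same samples.

*Proof:* See Sections III-B and IV-C. ∎

The case $K=1$ is an exception, because two samples always admit aliases. Three generic samples are then enough, by Corollary 1.

### C. Consequences for Gridded and Gridless Estimation

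Uniform grids behave very differently from the continuum, even at the exceptional values of $f_{\max}$ identified in [1].

**Property 3:** For almost every $\boldsymbol t$, any $N-1$ columns of $\mathbf W$ are linearly independent, simultaneously for all $f_{\max}>0$ and all $P$.

*Proof:* See Section III-B. ∎

This independence is not uniform in $P$. Fix $f_{\max}$ large enough for the band to contain the null signal of Property 1(ii), and round its frequencies to the grid. We obtain at most $\kappa_N$ columns of $\mathbf W$ whose smallest singular value is $O(1/P)$, although their frequencies stay separated as $P\to\infty$.

Consider also the gridless form of the criterion in [1],

$$\tfrac12\sum_n|y_n-g(t_n)|^2+\lambda\sum_k|c_k|,$$

minimized over all signals with finitely many lines. It is convex, and strictly convex in the fitted samples, so two distinct minimizers differ by a null signal. Hence, for almost every $\boldsymbol t$ and all data, at most one minimizer has at most $N/3$ lines.

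## III. UNIQUENESS CONDITIONS

### A. Analytic Families of Null Signals

An ambiguity that occurs with positive probability can be made to depend analytically on the instants.

**Lemma 1:** Let $\mathcal A\subset\mathbb R^d\times\mathbb R^e$ be defined by finitely many conditions $\phi=0$ or $\phi\ne0$, where each $\phi$ is real-analytic on the whole space. If the projection of $\mathcal A$ on $\mathbb R^d$ is not of measure zero, then $\mathcal A$ contains the graph of a real-analytic map defined on an open ball of $\mathbb R^d$.

*Proof:* The set $\mathcal A$ is semianalytic, hence a countable union of analytic submanifolds [11]. By Sard's theorem, the projection is a submersion at some point of one of them. It has a local analytic section there. ∎

The next lemma is the central step. It allows auxiliary parameters $\boldsymbol s$, which are needed for Property 2.

**Lemma 2:** Let $U\subset\mathbb R^N\times\mathbb R^p$ be an open ball with coordinates $(\boldsymbol t,\boldsymbol s)$, where $p\ge0$. Let $\omega_1=0,\omega_2,\dots,\omega_S$ be distinct real-valued analytic functions on $U$. Let $c_1=1,c_2,\dots,c_S$ be complex-valued real-analytic functions on $U$, none identically zero. Suppose that

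$$\sum_{k=1}^S c_ke^{j\omega_kt_n}=0\quad\text{on }U,\qquad n=1,\dots,N. \tag{1}$$

Let $r$ be the dimension of the $\mathbb Q$-span of the functions $\omega_k$. Let $\nu_1$ and $\nu_2$ be the generic ranks over $\mathbb C$ of the Jacobians with respect to $\boldsymbol s$ of $(\boldsymbol\omega,\boldsymbol c)$ and of $(\boldsymbol\omega,\boldsymbol c,\bar{\boldsymbol c})$, respectively. Then

$$N\le S-1+r, \tag{2}$$

and at least one of the following inequalities holds:

$$2N+\nu_2\le3S-3,\qquad N+\nu_1\le\tfrac32S-1. \tag{3}$$

*Proof:* See Appendix I. ∎

The normalization $\omega_1=0$, $c_1=1$ is obtained by dividing a null signal by its first term.

### B. Application to Spectral Lines

*Proof of Property 1(i):* Suppose that the instants admitting a null signal with $S$ lines do not form a set of measure zero. Lemma 1 provides a family (1) with $p=0$. Either inequality in (3) gives $2N\le3S-2$, that is, $S\ge\kappa_N$. ∎

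*Proof of Property 3:* Fix distinct integers $m_1=0,m_2,\dots,m_S$. Consider the instants admitting a null signal with frequencies $m_k\omega$, for some $\omega\ne0$. If they do not form a set of measure zero, Lemma 1 provides a family with $r=1$, and (2) gives $S\ge N$. There are only countably many choices of the integers, which proves the claim. ∎

*Proof of Property 2(i):* Let $\boldsymbol s\in\mathbb R^{3K}$ collect the frequencies and amplitudes of the true signal. Suppose that the pairs $(\boldsymbol t,\boldsymbol s)$ admitting a competing signal do not form a set of measure zero. There are finitely many possibilities for the number of competing lines and for the frequencies and amplitudes shared by the two signals. For one of these possibilities, Lemma 1 gives a competitor that is analytic in $(\boldsymbol t,\boldsymbol s)$.

Let $h$ be the number of true frequencies absent from the competitor. Let $b$ be the number of shared frequencies with different amplitudes, so that $h+b\le K$. The competitor has at most $h$ new frequencies. The difference of the two signals therefore has $S\le2h+b$ lines.

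Among the parameters of this difference, $h+b$ frequencies and $h$ complex amplitudes are independent coordinates of $\boldsymbol s$. Normalization removes one frequency and one amplitude, so

$$\nu_1\ge2h+b-2,\qquad \nu_2\ge3h+b-3 .$$

By (3), either

$$2N\le3h+2b\le3K\qquad\text{or}\qquad N\le h+b/2+1\le K+1.$$

Since $K\ge2$, both contradict $N>3K/2$. Fubini's theorem completes the proof. ∎

## IV. CONSTRUCTION OF AMBIGUOUS SPECTRA

In this section, $t_1,\dots,t_N$ are linearly independent over $\mathbb Q$, which is true almost everywhere. Functions and products of vectors are taken componentwise.

### A. From Arbitrary Phases to Actual Frequencies

**Lemma 3:** Let $\Phi(\boldsymbol\varphi,\boldsymbol x)$ be a $C^1$ map of $\boldsymbol\varphi\in(\mathbb R/2\pi\mathbb Z)^{m\times N}$ and $\boldsymbol x\in\mathbb R^d$, with values in $\mathbb R^e$. Suppose that $\Phi(\boldsymbol\varphi^0,0)=0$ and that $\partial_{\boldsymbol x}\Phi(\boldsymbol\varphi^0,0)$ is onto. Then, for every $\epsilon>0$, there are $\boldsymbol x$ and $\omega_1,\dots,\omega_m$ such that

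$$\Phi\big((\omega_kt_n)_{k,n},\boldsymbol x\big)=0,\qquad \|\boldsymbol x\|<\epsilon,\qquad \omega_1>1/\epsilon,\qquad \omega_{k+1}-\omega_k>1/\epsilon.$$

*Proof:* By the implicit function theorem, such an $\boldsymbol x$ exists for all phases close enough to $\boldsymbol\varphi^0$. By Kronecker's theorem [12, Ch. 23], every half-line $\{\omega\boldsymbol t:\omega>M\}$ is dense in $(\mathbb R/2\pi\mathbb Z)^N$. The frequencies can thus be chosen one after another. ∎

We also need two rank statements.

**Lemma 4:**

(a) If a subspace $V\subset\mathbb R^N$ has codimension at least $3$, there is $\boldsymbol\varphi\in\mathbb R^N$ such that $\cos\boldsymbol\varphi$, $\sin\boldsymbol\varphi$ and $\boldsymbol t\sin\boldsymbol\varphi$ are independent modulo $V$.

(b) Let $N\le3K/2$ and $\boldsymbol u_k=e^{j\omega_k\boldsymbol t}$. For almost every $(\omega_k,c_k)_{k\le K}$, the vectors $\boldsymbol u_k$, $j\boldsymbol u_k$ and $jc_k\boldsymbol t\boldsymbol u_k$, $k\le K$, span $\mathbb C^N$ over $\mathbb R$.

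*Proof:* See Appendix II. ∎

### B. Proof of Property 1(ii)

We show that a sum of $m$ real sinusoids can vanish at $N=3m-1$ instants, and at $N=3m$ instants if a constant term is allowed. Such signals have at most $2m$ and $2m+1$ lines, respectively, which equals $\kappa_N$ in each case. The remaining case $N=3m-2$ follows by appending a rationally independent instant, since $\kappa_{3m-2}=2m$.

Define a sign vector $\boldsymbol\sigma$ and a subspace $V$ as follows.

- If $N=3m-1$, let $\boldsymbol\sigma=\mathbf 1$ and $V=\operatorname{span}(\boldsymbol\sigma,\boldsymbol t\boldsymbol\sigma)$.
- If $N=3m$, let $\boldsymbol\sigma=(-1,1,\dots,1)$ and $V=\operatorname{span}(\boldsymbol\sigma,\boldsymbol t\boldsymbol\sigma,\mathbf 1)$.

In both cases, $V$ has codimension $3(m-1)$. Repeated use of Lemma 4(a) gives $\boldsymbol\varphi^0_2,\dots,\boldsymbol\varphi^0_m$ whose triples of vectors complete $V$ to $\mathbb R^N$.

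Set $A_1=1$ and $A_2=\dots=A_m=\eta$, with $\eta>0$ small. Define $\boldsymbol\varphi_1^0$ by

$$\cos\boldsymbol\varphi^0_1=-\eta\sum_{k\ge2}\cos\boldsymbol\varphi^0_k,\qquad \operatorname{sign}\sin\boldsymbol\varphi_1^0=\boldsymbol\sigma .$$

Consider

$$\Phi(\boldsymbol\varphi,\boldsymbol x)=a_0\mathbf 1+\sum_{k=1}^m(A_k+a_k)\cos(\boldsymbol\varphi_k+b_k\mathbf 1+\xi_k\boldsymbol t),$$

where $\boldsymbol x=(\boldsymbol a,\boldsymbol b,\boldsymbol\xi)$, and $a_0$ is present only if $N=3m$. By construction, $\Phi(\boldsymbol\varphi^0,0)=0$.

The range of $\partial_{\boldsymbol x}\Phi(\boldsymbol\varphi^0,0)$ contains $\cos\boldsymbol\varphi_k^0$, $\sin\boldsymbol\varphi_k^0$ and $\boldsymbol t\sin\boldsymbol\varphi_k^0$ for every $k$, and contains $\mathbf 1$ if $N=3m$. Since $\sin\boldsymbol\varphi^0_1\to\boldsymbol\sigma$ as $\eta\to0$, this range is $\mathbb R^N$ for a small fixed $\eta$.

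Lemma 3 with small $\epsilon$ now gives a real signal that vanishes at every $t_n$. Its frequencies $\omega_k+\xi_k$ are positive and distinct, and its amplitudes $A_k+a_k$ are nonzero. It is therefore a null signal. ∎

### C. Proof of Property 2(ii)

Take a signal for which the conclusion of Lemma 4(b) holds, and let $\boldsymbol y$ be its samples. Apply Lemma 3 at $\boldsymbol\varphi^0_k=\omega_k\boldsymbol t$ to

$$\Phi(\boldsymbol\varphi,\boldsymbol x)=\sum_{k=1}^K(c_k+a_k)e^{j(\boldsymbol\varphi_k+\xi_k\boldsymbol t)}-\boldsymbol y,\qquad \boldsymbol x=(\boldsymbol a,\boldsymbol\xi)\in\mathbb C^K\times\mathbb R^K .$$

For every small $\epsilon$, we obtain a signal with $K$ lines, with samples $\boldsymbol y$, and with all its frequencies above $1/\epsilon-\epsilon$. Letting $\epsilon\to0$ gives infinitely many such signals. ∎

## V. CONCLUSION

For generic sampling instants, the dictionary of all cisoids has spark $\lceil(2N+2)/3\rceil$, whereas every uniform frequency grid has spark at least $N$. The smallest ambiguities are already attained by real signals. Without a band limit, identification of $K$ lines requires exactly $3K$ generic samples in the worst case, and $\lfloor3K/2\rfloor+1$ in the typical case when $K\ge2$.

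These results concern exact data. They provide neither noise bounds nor a test of genericity for given instants. We have also not estimated the bandwidth at which the spark first reaches its limiting value.

## APPENDIX I
## PROOF OF LEMMA 2

Let $\mathbb M$ be the field of fractions of the complex-valued real-analytic functions on $U$. For subsets $X,Y\subset\mathbb M$, write $\operatorname{td}(X/Y)$ for the transcendence degree of $\mathbb C(X,Y)$ over $\mathbb C(Y)$, and $\operatorname{td}(X)$ when $Y$ is empty. Write $\operatorname{rk}(X)$ for the generic rank of the Jacobian of $X$ with respect to all coordinates.

We use Ax's theorem [8, Th. 3], applied to $\mathbb M$ with its partial derivatives: *if analytic functions $y_1,\dots,y_m$ are linearly independent over $\mathbb Q$ modulo constants, then*

$$\operatorname{td}(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})\ge m+\operatorname{rk}(y_1,\dots,y_m).$$

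### A. A Counting Inequality

Let $F$ be the $\mathbb Q$-span of the functions $\omega_k$, so that $\dim F=r\le S-1$. Put $\Lambda_0=\{0\}$ and

$$\Lambda_n=Ft_1+\dots+Ft_n,\qquad E_n=\{e^{j\lambda}:\lambda\in\Lambda_n\},$$

$$F_n=\{\omega\in F:\ \omega t_n\in\Lambda_{n-1}+\mathbb C\},\qquad D_n=\dim_{\mathbb Q}F/F_n .$$

Modulo constants, $\Lambda_N$ has dimension $\sum_nD_n$.

Let $X$ be either $\boldsymbol c$ or $(\boldsymbol c,\bar{\boldsymbol c})$, and let $\nu$ be $\nu_1$ or $\nu_2$ accordingly. Take a basis of $j\Lambda_N$ modulo constants. Extend it with elements of $(\boldsymbol t,\boldsymbol\omega,X)$ to a basis, modulo constants, of the $\mathbb Q$-span of all these functions, and apply Ax's theorem. Each added element increases $m$ by one, and its exponential adds at most one to the transcendence degree. Since $\operatorname{rk}(\boldsymbol t,\boldsymbol\omega,X)=N+\nu$, we get

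$$\operatorname{td}(\boldsymbol t,\boldsymbol\omega,X,E_N)\ge\sum_nD_n+N+\nu .$$

The left side is at most

$$N+\operatorname{td}(\boldsymbol\omega/\boldsymbol t)+\operatorname{td}(X)+\sum_n\operatorname{td}(E_n/X,E_{n-1}).$$

With $e_n=D_n-\operatorname{td}(E_n/X,E_{n-1})$, it follows that

$$\nu+\sum_{n=1}^Ne_n\le\operatorname{td}(\boldsymbol\omega/\boldsymbol t)+\operatorname{td}(X). \tag{4}$$

### B. Contribution of One Sample

Fix $n$. The images of the $\omega_k$ in $F/F_n$ generate a free abelian group of rank $D_n$. Lift a basis of this group to $\eta_1,\dots,\eta_{D_n}\in F$, and write

$$\omega_k=\langle\boldsymbol m_k,\boldsymbol\eta\rangle+\rho_k,\qquad \boldsymbol m_k\in\mathbb Z^{D_n},\quad\rho_k\in F_n .$$

Define the Laurent polynomials

$$P_n(Z)=\sum_kc_ke^{j\rho_kt_n}Z^{\boldsymbol m_k},\qquad P_n^*(Z)=\sum_k\bar c_ke^{-j\rho_kt_n}Z^{-\boldsymbol m_k}.$$

By the definition of $F_n$, the factors $e^{\pm j\rho_kt_n}$ lie in $\mathbb C(E_{n-1})$. By (1) and its complex conjugate, both polynomials vanish at $\boldsymbol z=(e^{j\eta_it_n})_{i\le D_n}$. Moreover, $E_n$ is algebraic over $\mathbb C(E_{n-1},\boldsymbol z)$.

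Call the index $n$ *regular* if $P_n\ne0$ and $P_n$, $P_n^*$ are coprime in $\mathbb M[Z^{\pm1}]$. We have the following bounds.

- In all cases, $e_n\ge0$.
- If $P_n\ne0$, then $e_n\ge1$.
- If $n$ is regular and $X=(\boldsymbol c,\bar{\boldsymbol c})$, then $e_n\ge2$. Indeed, the prime ideal of $\boldsymbol z$ over $\mathbb C(X,E_{n-1})$ contains two coprime elements of a factorial ring, so its height is at least two.

If every index is regular, (4) gives

$$\nu_2+2N\le r+2(S-1)\le3S-3,$$

which is the first alternative in (3).

### C. Samples That Constrain the Frequencies

Let $d_n=\operatorname{td}(\boldsymbol\omega/t_1,\dots,t_n)$. This sequence is nonincreasing, and $d_0\le r$. We claim that

$$P_n=0\ \Longrightarrow\ d_n=d_{n-1}-1, \tag{5}$$

$$d_n\le D_n. \tag{6}$$

If $F_n=\{0\}$, the exponents $\boldsymbol m_k$ are distinct and $P_n\ne0$. Thus $P_n=0$ implies that $F_n$ contains some $\omega\ne0$. Dividing the relation $\omega t_n\in\Lambda_{n-1}+\mathbb C$ by $\omega$ shows that $t_n\in\mathbb C(\boldsymbol\omega,t_1,\dots,t_{n-1})$. Since the $t_n$ are algebraically independent, (5) follows.

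For (6), let $\boldsymbol\xi$ be a basis of $F_n$. By definition,

$$t_n\boldsymbol\xi=\mathbf A\boldsymbol\xi+\mathbf B\boldsymbol\eta+\boldsymbol\gamma,$$

where $\boldsymbol\gamma$ is constant and the entries of $\mathbf A$ and $\mathbf B$ are linear forms in $t_1,\dots,t_{n-1}$. The determinant of $t_n\mathbf I-\mathbf A$ is monic in $t_n$, hence nonzero. Therefore $F\subset\mathbb C(\boldsymbol\eta,t_1,\dots,t_n)$, which proves (6).

Now take $X=\boldsymbol c$ in (4). This gives

$$N+\nu_1\le S-1+d_N+\#\{n:P_n=0\}. \tag{7}$$

By (5), the last term is at most $d_0-d_N$, which proves (2).

Suppose next that some index is not regular, and let $n_0$ be the first one. Put $\varepsilon=1$ if $P_{n_0}=0$, and $\varepsilon=0$ otherwise. No earlier polynomial is zero, and by (5) at most $d_{n_0}-d_N$ later ones are zero. Hence (6) and (7) give

$$N+\nu_1\le S-1+D_{n_0}+\varepsilon. \tag{8}$$

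### D. The First Nonregular Sample

It remains to prove that $D_{n_0}+\varepsilon\le S/2$. We drop the index $n_0$.

The exponents $\boldsymbol m_k$ affinely span $\mathbb R^D$, because they generate $\mathbb Z^D$ and $\boldsymbol m_1=0$. Among their distinct values, suppose that $q_1$ have a nonzero coefficient in $P$ and $q_0$ have a zero coefficient. A cancellation involves at least two terms, so

$$S\ge q_1+2q_0 .$$

If $P=0$, then $D\le q_0-1\le S/2-1$, as required.

Otherwise, $G=\gcd(P,P^*)$ is not a monomial. The operation $*$, which conjugates the coefficients and inverts the variables, is a ring involution. Hence $G^*$ is a monomial multiple of $G$. The Newton polytope of $G$ is therefore centrally symmetric. If $a\ge1$ is its dimension, it has at least $2a$ vertices.

Let $L$ be the linear space parallel to this polytope. Split $P$ into $\ell$ nonzero pieces, according to the cosets of $L$ that contain its exponents. Writing $P=GH$ and splitting $H$ in the same way shows that each piece is a multiple of $G$.

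The Newton polytope of a product is the Minkowski sum of those of its factors, and it has at least as many vertices as each of them. Each piece therefore has at least $2a$ terms, so $q_1\ge2a\ell$. The exponents of $P$ span an affine space of dimension at most

$$a+\ell-1\le a\ell\le q_1/2.$$

Adding the $q_0$ cancelled exponents gives $D\le q_1/2+q_0\le S/2$.

In both cases, (8) yields $N+\nu_1\le\frac32S-1$, which is the second alternative in (3). ∎

## APPENDIX II
## PROOF OF LEMMA 4

*(a)* Let $\mathbf L$ be a $3\times N$ matrix of rank three that vanishes on $V$. By the Cauchy–Binet formula,

$$\det\big(\mathbf L\,[\cos\boldsymbol\varphi,\ \sin\boldsymbol\varphi,\ \boldsymbol t\sin\boldsymbol\varphi]\big)=\sum_{|I|=3}\det(\mathbf L_I)\,\Delta_I(\boldsymbol\varphi),$$

where $\Delta_I$ is the minor of the bracketed matrix with rows in $I$.

For $I=\{a,b,c\}$ with $a<b<c$, the function $\Delta_I$ takes the value $t_c-t_b\ne0$ at $\varphi_a=0$, $\varphi_b=\varphi_c=\pi/2$. All its Fourier modes have entries $\pm1$ on $I$ and $0$ elsewhere. The functions $\Delta_I$ are thus nonzero and mutually orthogonal. Some $\det(\mathbf L_I)$ is nonzero, so the sum is not identically zero.

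*(b)* Failure of the spanning condition is expressed by the vanishing of a real-analytic function of $(\omega_k,c_k)_{k\le K}$. It is therefore enough to satisfy the condition once. The condition is open, so Kronecker's theorem allows us to choose for the $\boldsymbol u_k$ arbitrary vectors with entries of modulus one.

If $N\le K$, choose them so that they span $\mathbb C^N$ over $\mathbb C$. Otherwise let $q=N-K$, so that $2q\le K$, and consider

$$\det[\boldsymbol u_1,\dots,\boldsymbol u_K,\boldsymbol t\boldsymbol u_1,\dots,\boldsymbol t\boldsymbol u_q],\qquad \det[\boldsymbol u_1,\dots,\boldsymbol u_K,\boldsymbol t\boldsymbol u_{q+1},\dots,\boldsymbol t\boldsymbol u_{2q}].$$

The first determinant is a nonzero polynomial in the entries of the $\boldsymbol u_k$. To see this, take $\boldsymbol u_k=\boldsymbol e_{2k-1}+\boldsymbol e_{2k}$ for $k\le q$, and take the coordinate vectors $\boldsymbol e_{2q+1},\dots,\boldsymbol e_N$ for the others. The second is nonzero by symmetry. A nonzero polynomial cannot vanish on the whole unit torus, so both are nonzero for some admissible choice of the $\boldsymbol u_k$.

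Modulo the complex span of the $\boldsymbol u_k$, the families $(j\boldsymbol t\boldsymbol u_k)_{k\le q}$ and $(j\boldsymbol t\boldsymbol u_k)_{q<k\le2q}$ are then two bases of $\mathbb C^q$. Let $\mathbf B$ express the second in terms of the first. Take $c_k=1$ for $k\le q$, and $c_k=e^{j\theta}$ for $k>q$.

The spanning condition holds whenever $\det\operatorname{Im}(e^{j\theta}\mathbf B)\ne0$. This determinant is a trigonometric polynomial in $\theta$, whose coefficient of $e^{jq\theta}$ is $(2j)^{-q}\det\mathbf B\ne0$. A suitable $\theta$ therefore exists. ∎
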